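# The Precision Needed to Remove the Initial Singularity in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are usually run on a time interval that omits the pure-noise endpoint $t=1$. Zhang, Yin, Li and Xie showed that the singularity there is removable, but judged its limit impossible to compute during inference and trained a separate network for it. We determine how precise a pretrained denoiser must be for this limit to be computable from few evaluations.

Let the data lie in a ball of radius $R$ in $\mathbb R^d$. Let the denoiser have uniform error $\delta R$ at signal-to-noise ratios in $[\gamma_0,\gamma_1]$. Put $L=\gamma_0R^2/2$, and let $K$ be the complete elliptic integral of the first kind with modulus $\gamma_0/\gamma_1$. We take $L\to\infty$ with this modulus fixed, $L\le d\le L^{O(1)}$ and $\delta=e^{-bL}$. If $b<K$, every adaptive algorithm needs $e^{\Omega(L)}$ evaluations in the worst case. The same holds for sampling the correct initial state, even when the exact limit is supplied. If $b>K$, polynomially many evaluations suffice for both tasks. For $\gamma_1=\infty$, the critical error is therefore $\exp(-(\pi/4+o(1))\gamma_0R^2)$.

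## 1. Introduction

A diffusion model generates data by reversing a noising process on $[0,1]$. In practice its denoiser $\bar y(x,t)$ is learned only on $[\varepsilon_1,1-\varepsilon_2]$. Some signal survives at time $1-\varepsilon_2$, so starting the sampler there from pure noise is biased. A familiar symptom is the failure to generate very bright or very dark images [1, 2].

Zhang et al. [1] trace this problem to the singularity at $t=1$. They show that it is removable, since $\bar y(x,t)$ tends to the mean of the data as $t\to1$. They also observe that noise prediction at $t=1$ carries no information about this limit. Their method, SingDiffusion, learns the limit with an additional network and uses it for one Gaussian step from $t=1$ to $t=1-\varepsilon_2$.

Two improvements suggest themselves. First, the exact denoiser is analytic in the signal-to-noise ratio (SNR), so one might extrapolate it to $t=1$ and dispense with the new network. Second, the error bound for the Gaussian step [1, Proposition 2] concerns a fixed dataset and a vanishing residual signal. When that signal is large, one might correct the step through further calls to the pretrained model.

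We show that, in the worst case, both improvements become possible at the same precision. Let $L$ be the residual signal energy, as in the abstract. At a blank input, the denoiser suppresses an image of norm $R$ by a factor $e^{-L}$, so one might expect errors below $e^{-L}$ to be harmless. The true threshold is $e^{-KL}$, where $K\ge\pi/2$ depends on both endpoints of the time interval.

Our main result is the lower bound. We construct data distributions with 98% of their mass in one or two small clusters. An exponentially small change to the remaining mass cancels the effect of these clusters on the denoiser, almost down to $e^{-KL}$. The cancellation holds at every available time and at every input that does not already point toward the clusters. An extrapolation procedure then shows that the constant $K$ cannot be increased.

## 2. Related Work

### 2.1. The initial time step

Lin et al. [2] retrain with a schedule that reaches zero SNR. Everaert et al. [3] model the leaked signal from training images. Hu et al. [4], like Zhang et al. [1], learn a module for one extra step. These methods all return to the data. We ask what can be obtained from the pretrained denoiser, alone or together with a perfect SingDiffusion module.

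### 2.2. Query lower bounds for sampling

Xun and Price [5] prove that diffusion sampling needs $\widetilde\Omega(\sqrt d)$ queries to polynomially accurate scores. Later work refines the dependence on dimension and accuracy [6, 7]. Every noise level is available in those models, and the complexity is polynomial. Exponential lower bounds are known when only the unsmoothed target can be queried [8, 9]. Scores that are accurate only in mean square are also known to miss the weights of separated modes [10].

Our lower bound is exponential although a continuum of noise levels is available and the error is uniformly and exponentially small. To our knowledge, no sharp precision threshold was known for this problem. The last step of our proof compares a null instance with randomly planted ones, as in [5, 8, 9]. The new ingredient is the cancellation that hides the planted mass far below its posterior weight.

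### 2.3. Stable analytic continuation

Extrapolation from inexact values is classically controlled by harmonic measure [11, 12]. We use the equilibrium potential of Zolotarev's problem for two symmetric intervals [13]. We also use an infinite–finite range inequality for exponential sums, of the kind studied by Borwein and Erdélyi [14], and Tychonoff's series for the heat equation. These tools are classical, and we prove the forms we need. A lower bound for scalar extrapolation would not be enough here, because an algorithm may also choose its spatial inputs adaptively.

## 3. Method

We first fix the notation and the query model. We then state the lower bound and explain its construction. Next we give the matching upper bound. Finally we return to average brightness. Proofs are in the appendix.

### 3.1. Preliminaries

Let $\mu$ be a probability measure on the centered ball of radius $R$ in $\mathbb R^d$. As in [1], let $x_t=\alpha_ty+\sigma_t\epsilon$, with independent $y\sim\mu$ and $\epsilon\sim\mathcal N(0,I_d)$. Write $p_t$ for the law of $x_t$ and $\bar y(x,t)=\mathbb E[y\mid x_t=x]$. Thus $\bar y(\cdot,1)=\mathbb E y$.

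On $[\varepsilon_1,1-\varepsilon_2]$, the SNR $\alpha_t^2/\sigma_t^2$ ranges over $[\gamma_0,\gamma_1]$. Define

$$
L=\frac{\gamma_0R^2}{2},\qquad k=\frac{\gamma_0}{\gamma_1}\in[0,1),\qquad
K=K(k)=\int_0^1\frac{dw}{\sqrt{(1-w^2)(1-k^2w^2)}}. \tag{1}
$$

The case $k=0$ means that all times in $(0,1-\varepsilon_2]$ are available, and then $K=\pi/2$. We assume $L\ge2$. Positive constants $c,C$ depend only on $k$.

In the proofs and algorithms we measure $y$ in units of $R$. In the variables $\theta=R\alpha_tx/\sigma_t^2$ and $z=\alpha_t^2/(\gamma_0\sigma_t^2)$, the normalized denoiser $\bar y/R$ is

$$
m(\theta,z)=\nabla_\theta\log Z(\theta,z),\qquad
Z(\theta,z)=\int e^{\theta\cdot y-Lz|y|^2}\,\mu(dy). \tag{2}
$$

The available times correspond to $z\in I=[1,1/k]$, with $I=[1,\infty)$ if $k=0$. The missing times correspond to $0\le z<1$.

A **$\delta$-accurate denoiser** is a function $\hat m$ with $|\hat m-m|\le\delta$ on $\mathbb R^d\times I$. An algorithm knows $d,R,\gamma_0,\gamma_1,\delta$ and may evaluate $\hat m$ adaptively and with randomness. We count these queries and do not restrict other computation. Lower bounds in this model also apply to denoisers that are only required to have root mean square error $\delta$.

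### 3.2. Lower bound

**Proposition 1 (Hardness Below the Threshold).** *There are $c,C>0$ with the following property. Suppose*

$$
d\ge L,\qquad CL^{2/3}(\log L)^{1/3}\le\Delta\le KL,\qquad \delta\ge e^{-KL+\Delta}.
$$

*Consider an algorithm that makes at most $\exp(c\Delta^3/L^2)$ queries.*

1. *For some finitely supported $\mu$ and some $\delta$-accurate denoiser, its output is farther than $R/2$ from $\bar y(\cdot,1)$ with probability at least $0.9$.*
2. *Suppose it is also given $\bar y(\cdot,1)$ exactly. For some finitely supported $\mu$ and some $\delta$-accurate denoiser, its output law has total variation distance at least $0.9$ from $p_t$, for every $t\in[0,1-\varepsilon_2]$.*

Part 1 limits attempts to avoid training the module of [1]. Part 2 limits every sampler that uses a perfect version of that module.

The construction starts in one dimension. In the variable $s=L|y|^2$, the function $Z(0,\cdot)$ is a Laplace transform. We place unit mass near $s=L$ and subtract an exponentially small signed measure. This measure is chosen so that the transform vanishes at many points of $I$, spaced according to an equilibrium measure. These zeros force the transform down to nearly $e^{-KL}$ on a complex neighborhood of $I$.

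We then place this profile on one of exponentially many lines. A common background absorbs its negative part. For moderate inputs that are nearly orthogonal to the line, the heat equation preserves the cancellation. For large inputs of this kind, other atoms of the background dominate the posterior.

The obstruction lies in the number of queries. With unlimited queries, integrating $\hat m(\cdot,1)$ along rays recovers $\log p_{1-\varepsilon_2}$ up to an additive constant and an error $\delta|\theta|$. Typical values of $|\theta|$ are only $O(L+d)$.

### 3.3. Upper bound

Above the threshold, the denoiser can be extrapolated to every missing time. Since $m$ is a ratio, the argument first recovers its denominator from the identity

$$
\partial_z\log Z=-L\big(\nabla_\theta\cdot m+|m|^2\big). \tag{3}
$$

The numerator and denominator are then continued separately. Put $k_1=\max(k,L^{-1/2})$ and $I_1=[1,1/k_1]\subseteq I$.

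> **Algorithm 1: Extrapolation to $(\theta,z_0)$, where $0\le z_0\le1$**
>
> 1. Set $N=\lceil\log(1/\delta)\rceil$. Split $I_1$ into $\lceil40L^{3/2}\rceil$ equal intervals $J$.
> 2. For each $J$ and each coordinate vector $e_l$, query $\hat m(\theta+\xi e_l,z)$ on the $N\times N$ Chebyshev grid of $(\xi,z)\in[-\frac1{80},\frac1{80}]\times J$.
> 3. In a fixed enumeration of empirical measures on rational points of the unit ball, find the first whose denoiser $m'$ is within $2\delta$ of all the answers.
> 4. Return $m'(\theta,z_0)$.

> **Algorithm 2: Sampling the initial state**
>
> 1. Set $T=\lceil100L\rceil$, $v=2L/T$ and $\theta_0=0$.
> 2. For $j=0,\dots,T-1$, obtain $\tilde m_j$ from Algorithm 1 at $(\theta_j,j/T)$, and draw $\theta_{j+1}\sim\mathcal N(\theta_j+v\tilde m_j,vI_d)$.
> 3. Return $\sigma_t^2\theta_T/(R\alpha_t)$, where $t=1-\varepsilon_2$.

Algorithm 2 is the usual Gaussian reverse process, written in the variable $\theta$.

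**Proposition 2 (Recovery Above the Threshold).** *There are $c,C>0$ with the following property. Suppose*

$$
d\le e^L,\qquad 0<\Delta\le L,\qquad \delta\le c\,d^{-1}L^{-6}e^{-KL-\Delta}.
$$

*Run the algorithms with $\delta$ replaced by this upper bound. For every $\mu$ and every $\delta$-accurate denoiser:*

1. *Algorithm 1 makes $O(dL^{7/2})$ nonadaptive queries and returns $m(\theta,z_0)$ with error at most $4\exp(-c\Delta^{3/2}L^{-1/2})$.*
2. *If $\Delta\ge CL^{1/3}(\log L)^{2/3}$, Algorithm 2 makes $O(dL^{9/2})$ queries and samples $p_{1-\varepsilon_2}$ within total variation distance $0.1$.*

Taking $\Delta$ proportional to $L$ in both propositions gives the threshold.

**Corollary 1 (Sharp Precision Threshold).** *Fix $k\in[0,1)$ and $b>0$. Let $L\to\infty$, with $L\le d\le L^{O(1)}$ and $\delta=e^{-bL}$. Consider either of these tasks:*

- *computing $\bar y(\cdot,1)$ within $R/10$, with probability at least $2/3$;*
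- *sampling $p_{1-\varepsilon_2}$ within total variation distance $0.1$, with or without the exact value of $\bar y(\cdot,1)$.*

*Its worst-case query complexity is at least $e^{\Omega(L)}$ if $b<K(k)$, and is $L^{O(1)}$ if $b>K(k)$.*

### 3.4. Average brightness

The hard direction in Proposition 1 is unknown to the algorithm. The obstruction persists for the fixed statistic that motivates [1]. Define the average brightness of $\mu$ as $\mathbb E\,d^{-1}\sum_l y_l$.

**Proposition 3 (The Sign of the Average Brightness).** *Under the hypotheses of Proposition 1, with suitable $c,C$, consider an algorithm making at most $\exp(c\Delta^3/L^2)$ queries. There are a finitely supported $\mu$ and a $\delta$-accurate denoiser such that the average brightness has absolute value at least*

$$
0.9\,\frac{R}{\sqrt d}\sqrt{\frac{\Delta}{2KL}},
$$

*and the algorithm finds its sign with probability at most $0.51$.*

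## 4. Numerical Illustration

We report no experiments. The table evaluates (1), and shows that the low-noise endpoint matters mainly when the available SNR range is narrow.

| $\gamma_0/\gamma_1$ | 0 | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $K$ | 1.571 | 1.575 | 1.686 | 2.281 | 3.357 |

The Stable Diffusion schedule has $\gamma_0\approx0.00468$ [2] and $k$ close to zero. For a $4\times64\times64$ latent with $R^2=d$, we get $L\approx38$. The leading term $KL$ then corresponds to about 87 bits. This figure only indicates the scale, since our results are asymptotic and concern worst-case data.

## 5. Conclusion

In the regime of Corollary 1, removing the singularity at $t=1$ with polynomially many queries takes $(K+o(1))L$ nats of uniform precision. Supplying the exact limit does not lower this threshold for sampling. Guarantees at lower precision must therefore use further assumptions on the data or further information about it.

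The second-order term remains open. Our bounds place the required value of $\log(1/\delta)$ between $KL-\widetilde O(L^{2/3})$ and $KL+\widetilde O(L^{1/3})$.

## Appendix A. Proofs

We write $\|\nu\|$ for the total mass of $|\nu|$. For $\operatorname{Re}w\ge0$ and $a\in I$, define

$$
G(w,a)=\log\left|\frac{a+w}{a-w}\right|,\qquad
\tau(da)=\frac{da}{\pi\sqrt{(a^2-1)(1-k^2a^2)}},\qquad
U(w)=\int_I G(w,a)\,\tau(da).
$$

**Lemma 1.**

1. *$\int(G+G^2)(w,a)\,\tau(da)\le C$, uniformly in $w$.*
2. *$U$ is bounded and continuous on the closed right half-plane, and harmonic in its interior away from $I$. It equals $0$ on the imaginary axis and $K$ on $I$.*
3. *$|U(w)-\operatorname{Re}w|\le|w|^3/2$ for $|w|\le1/2$.*
4. *$U(w)\ge K-C\sqrt h$ if $z\in I$, $0<h\le1/2$ and $|w-z|\le hz$.*

**Proof:** We have

$$
0\le G(w,a)=\operatorname{artanh}\frac{2a\operatorname{Re}w}{a^2+|w|^2}
\le\log\coth\frac{|\log(a/|w|)|}{2}. \tag{4}
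$$

For $1\le p<\infty$, the right side has a finite $L^p((0,\infty),da/a)$ norm that does not depend on $w$. The density of $\tau$ with respect to $da/a$ is the sum of a bounded function and an $L^{3/2}$ function. Hölder's inequality gives part 1. Continuity of $U$ follows from the resulting uniform integrability, together with $G(w,a)=O(|w|/a)$ for $a\ge2|w|$.

The function $\Phi(w)=\int\log\frac{a+w}{a-w}\,\tau(da)$ is holomorphic off $I\cup(-I)$, with $\Phi(0)=0$ and $U=\operatorname{Re}\Phi$. The substitution $a\mapsto a^2$ and the Stieltjes transform of the arcsine law, or its limiting form for $k=0$, give

$$
\Phi'(w)=\int\frac{2a}{a^2-w^2}\,\tau(da)=\frac1{\sqrt{(1-w^2)(1-k^2w^2)}}.
$$

Hence $U(1)=K$. The boundary values of $\Phi'$ along $I$ are imaginary, so $U=K$ on $I$. Since $G=0$ on the imaginary axis, part 2 follows.

The Taylor coefficients of $\Phi'$ are nonnegative and at most those of $(1-w^2)^{-1}$. Thus $|\Phi'(w)-1|\le\frac43|w|^2$ for $|w|\le1/2$, which gives part 3.

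Finally, for $\operatorname{Re}w\ge1/2$,

$$
|w\Phi'(w)|\le C\big(1+|w-1|^{-1/2}+|kw-1|^{-1/2}\big).
$$

Integrating along the segment from $z$ to $w$ proves part 4 for nonreal $w$. Continuity covers real $w$. $\square$

**Lemma 2.** *Let $g(w)=\int_{[0,L]}e^{-ws}\psi(ds)$ with $\|\psi\|\le1$, and let $0<\kappa\le1$. If $|g|\le e^{-(1+\kappa)KL}$ on $I$, then $|g(0)|\le e^{-\kappa^{3/2}L/11}$.*

**Proof:** On the right half-plane with $I$ removed, $\log|g|+(1+\kappa)LU$ is subharmonic and bounded above. Its upper limit at every finite boundary point is nonpositive. The extended maximum principle gives

$$
\log|g(w)|\le-(1+\kappa)LU(w)\qquad(\operatorname{Re}w\ge0).
$$

On the left half-plane, $\log|g(w)|\le-L\operatorname{Re}w$. Average these bounds over the circle $|w|=r\le1/2$. By subharmonicity and Lemma 1(3),

$$
\log|g(0)|\le\frac{Lr}{\pi}-\frac{(1+\kappa)Lr}{\pi}+\frac{Lr^3}{2}.
$$

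Take $r=\sqrt\kappa/2$, and note that $\frac1{2\pi}-\frac1{16}>\frac1{11}$. $\square$

**Lemma 3.** *There are $c_1,C>0$ such that the following holds whenever $0<\kappa\le1/4$ and $\kappa^3L\ge C\log L$. Put $h=c_1\kappa^2$. There are a probability measure $\nu_0$ on $[L-1,L]$ and a signed measure $\nu_1$ on $[1,L]$, both finitely supported, such that*

$$
\|\nu_1\|\le e^{-\kappa^{3/2}L/4},
$$

*and $g(w)=\int e^{-ws}(\nu_0-\nu_1)(ds)$ satisfies*

$$
|g(w)|\le e^{-(1-2\kappa)KL}\qquad\text{on }\ \Omega=\bigcup_{z\in I}\{w:|w-z|\le hz\}. \tag{5}
$$

**Proof:** By increasing $C$, we may assume that $L$ is large.

*Step 1: the zeros.* Put $\Lambda=(1-\kappa)L$. For integers $1\le j\le\Lambda\tau(I)$, define $a_j$ by $\Lambda\tau([1,a_j])=j$. There are infinitely many such points if $k=0$. They divide $I$ into cells of $\tau$-mass $1/\Lambda$, except possibly for a smaller last cell.

Let $r=\sqrt\kappa$. Since $G(r,\cdot)$ decreases on $I$, Lemma 1(3) gives

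$$
\sum_jG(r,a_j)\le\Lambda U(r)\le rL-\kappa^{3/2}L/2. \tag{6}
$$

For general $w$, formula (4) shows that $G(w,\cdot)$ is unimodal. Discard a cell that contains its maximum on $I$. On every other cell, bound $G(w,\cdot)$ by its value at the endpoint nearest to the discarded cell. These endpoints are distinct points $a_j$. By Cauchy–Schwarz and Lemma 1(1), the discarded cell contributes at most $C\sqrt L$ to $\Lambda U(w)$. Therefore

$$
\sum_jG(w,a_j)\ge\Lambda U(w)-C\sqrt L. \tag{7}
$$

*Step 2: a range inequality.* Let $f(s)=\sum_{j\le q}\lambda_je^{-a_js}$ be a finite sum with real coefficients, and set

$$
\hat f(w)=\sum_{j\le q}\frac{\lambda_j}{a_j-w},\qquad B(w)=\prod_{j\le q}\frac{a_j-w}{a_j+w}.
$$

For $\operatorname{Re}w<1$ we have $\hat f(w)=\int_0^\infty e^{ws}f(s)\,ds$. The rational function $B\hat f$ has no poles in the closed right half-plane and vanishes at infinity. It therefore belongs to the Hardy space $H^2$, so its $L^2$ norm on $\operatorname{Re}w=r$ is at most its norm on $\operatorname{Re}w=0$.

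On the first line $|B|\ge B(r)$, and on the second $|B|=1$. Plancherel's theorem and (6) give

$$
\|e^{rs}f\|_{L^2[0,\infty)}\le e^{rL-\kappa^{3/2}L/2}\|f\|_{L^2[0,\infty)}.
$$

Apply this to $f(1+\cdot)$, which has the same form. With $\beta=e^{1-\kappa^{3/2}L/2}\le1/2$, we obtain

$$
\|f\|_{L^2[L-1,\infty)}\le\beta\|f\|_{L^2[1,\infty)}.
$$

It follows that $\|f\|_{L^2[1,\infty)}\le2\|f\|_{L^2[1,L-1]}$, and hence

$$
\Big|\int_{L-1}^Lf(s)\,ds\Big|\le2\beta\|f\|_{L^2[1,L-1]}. \tag{8}
$$

*Step 3: the measures.* By (8) and the Riesz representation theorem, there is $\varphi\in L^2[1,L-1]$ of norm at most $2\beta$ with $\int_{L-1}^Lf=\int f\varphi$ for all such $f$. Let $\nu_0$ be Lebesgue measure on $[L-1,L]$, and let $\nu_1=\varphi\,ds$. Then

$$
\|\nu_1\|\le2\beta\sqrt L\le e^{-\kappa^{3/2}L/4}.
$$

The transform $g$ is bounded by $2$ on the right half-plane and vanishes at every $a_j$. Dividing by the finite products $B$ and using the maximum principle gives $|g(w)|\le2\exp(-\sum_jG(w,a_j))$. By (7) and Lemma 1(4), on $\Omega$ we have

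$$
|g(w)|\le2\exp\big(-(1-\kappa)KL+CL\sqrt h+C\sqrt L\big)\le\tfrac12e^{-(1-2\kappa)KL}.
$$

The last inequality holds for small $c_1$ and large $L$, because $\kappa L\ge L^{2/3}$.

For $w\in\Omega$ we have $|w|\le3\operatorname{Re}w$, so $s\mapsto e^{-ws}$ is $3$-Lipschitz on $[1,L]$. Rounding the two measures to sufficiently fine grids in their intervals thus gives finite supports and (5). Rounding does not increase $\|\nu_1\|$. $\square$

**Lemma 4.** *Let $n\ge200$, $n^{-1/2}\le\eta\le1$ and $M=\lfloor\frac12e^{n\eta^2/8}\rfloor$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^n$ such that every $\theta\in\mathbb R^n$ satisfies $|\theta\cdot u_i|>\eta|\theta|$ for fewer than $n$ indices $i$.*

**Proof:** Draw the $u_i$ independently and uniformly. Take an $\eta/2$-net of the sphere with at most $(5\sqrt n)^n$ points. For a net point $e$, the spherical cap bound gives

$$
\mathbb P(|e\cdot u_i|>\eta/2)\le2e^{-n\eta^2/8}.
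$$

The probability that this happens for at least $n$ indices is at most $(2Me^{-n\eta^2/8})^n/n!\le(e/n)^n$. A union bound over the net gives $(5e/\sqrt n)^n<1$. Approximating $\theta/|\theta|$ by a net point finishes the proof. $\square$

**The background distribution.** Assume the hypotheses of Proposition 1 with $C$ large. Set $\kappa=\Delta/(4KL)$, and take $h,\nu_0,\nu_1,g$ from Lemma 3. Put

$$
\psi=\nu_0-\nu_1,\qquad n=\lceil L\rceil,\qquad C_1=8(K+3),\qquad \eta^2=\frac{\kappa h}{4C_1^2}.
$$

We may assume $c_1\le1$. Since $\eta^2$ is a constant multiple of $\kappa^3$, we have $n^{-1/2}\le\eta\le1/8$. Lemma 4 provides $u_1,\dots,u_M\in\mathbb R^n\subseteq\mathbb R^d$, and

$$
M\ge200n\exp(c\Delta^3/L^2),\qquad 600M\|\nu_1\|\le1. \tag{9}
$$

The first inequality uses $\kappa^3L\ge C\log L$. The second also uses $n\eta^2/8\le\kappa^{3/2}L/8$.

For a signed measure $\nu$ on $[1,L]$, a unit vector $u$ and $\chi\in\{0,1\}$, define

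$$
\nu^{u,\chi}=\int\Big(\frac{1+\chi\rho}{2}\,\delta_{\rho u}+\frac{1-\chi\rho}{2}\,\delta_{-\rho u}\Big)\nu(ds),\qquad \rho=\sqrt{s/L}.
$$

Choose a finitely supported probability measure $\nu_*$ on $[1,L]$ with $|\nu_1|\le\|\nu_1\|\nu_*$. Choose a symmetric $1/2$-net $\mathcal V$ of the unit sphere of $\mathbb R^n$, with $|\mathcal V|\le2\cdot5^n$. Let $\mu_{\rm net}$ be uniform on

$$
\{2^{-j}e:\ e\in\mathcal V,\ 0\le j\le\lceil\log_2L\rceil\}.
$$

The background is the symmetric probability measure

$$
\mu_0=\frac13\Big(\delta_0+\mu_{\rm net}+\frac1M\sum_{i=1}^M\nu_*^{u_i,0}\Big).
$$

Let $Z_0$ and $m_0$ be given by (2) for $\mu_0$. Finally, set

$$
F(\xi,z)=\int\cosh\big(\xi\sqrt{s/L}\big)e^{-zs}\,\psi(ds).
$$

The integral in (2), taken against $\psi^{u,\chi}$, equals $(F+\chi\partial_\xi F)(\theta\cdot u,z)$.

**Lemma 5.** *If $\theta\in\mathbb R^n$, $z\in I$ and $|\xi|\le\eta|\theta|$, then*

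$$
|\partial_\xi^jF(\xi,z)|\le10^{-3}e^{-KL+\Delta}Z_0(\theta,z),\qquad j=0,1,2.
$$

**Proof:** *Case 1: $|\theta|\le C_1L\sqrt z$.* Expanding the hyperbolic cosine gives

$$
F(\xi,z)=\sum_{q\ge0}\frac{(-\xi^2/L)^q}{(2q)!}\,g^{(q)}(z).
$$

By (5) and Cauchy's estimate, $|g^{(q)}(z)|\le q!\,(hz)^{-q}e^{-(1-2\kappa)KL}$. Since $q!/(2q)!\le1/q!$, every complex $\xi'$ satisfies

$$
|F(\xi',z)|\le\exp\Big(-(1-2\kappa)KL+\frac{|\xi'|^2}{Lhz}\Big).
$$

If $|\xi'-\xi|\le1$, then $|\xi'|\le2C_1\eta L\sqrt z$, so the last term is at most $\kappa L\le\kappa KL$. Cauchy's estimate in $\xi$ now yields

$$
|\partial_\xi^jF(\xi,z)|\le2e^{-KL+3\Delta/4}.
$$

The atom at the origin gives $Z_0\ge1/3$, and the claim follows because $\Delta$ is large.

*Case 2: $|\theta|>C_1L\sqrt z$.* Fix $\rho\in[L^{-1/2},1]$, and put $\rho'=\max(\rho,z^{-1/2})$. Some atom $y$ of $\mu_{\rm net}$ has $\rho'/2\le|y|\le\rho'$ and $\theta\cdot y\ge|\theta|\rho'/4$. Its $\mu_0$-mass is at least $e^{-2L}$. Since $z\rho'^2\le z\rho^2+1$,

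$$
Z_0(\theta,z)\ge\exp\big(-3L+|\theta|\rho'/4-Lz\rho^2\big).
$$

Using $|\xi|\le|\theta|/8$ and $|\theta|\rho'\ge C_1L$, we find

$$
e^{|\xi|\rho-Lz\rho^2}\le e^{3L-|\theta|\rho'/8}Z_0(\theta,z)\le e^{-KL}Z_0(\theta,z).
$$

Integrating against $|\psi|$, whose mass is at most $2$, gives $|\partial_\xi^jF|\le2e^{-KL}Z_0$. This is stronger than the claim. $\square$

### Proof of Proposition 1

Use $\chi=1$ for part 1 and $\chi=0$ for part 2. Define probability measures

$$
\mu_i\ \propto\ \mu_0+100\,\psi^{u_i,\chi}
=\big(\mu_0-100\,\nu_1^{u_i,\chi}\big)+100\,\nu_0^{u_i,\chi}.
$$

We have $|\nu_1^{u_i,\chi}|\le2\|\nu_1\|\nu_*^{u_i,0}$. By (9), the measure in parentheses is therefore nonnegative, with mass at most $2$. Hence $\mu_i$ is a finitely supported probability measure on the unit ball, in which $\nu_0^{u_i,\chi}$ has weight at least $0.98$. Let $m_i$ be its denoiser.

Let $\Pi$ be the orthogonal projection onto $\mathbb R^n$. Call a vector $x$ *aligned with $i$* if $|x\cdot u_i|>\eta|\Pi x|$. By Lemma 4, each vector is aligned with fewer than $n$ indices.

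Suppose $\theta$ is not aligned with $i$, and write $H=100(F+\chi\partial_\xi F)(\theta\cdot u_i,z)$. Lemma 5, applied to $\Pi\theta$, bounds both $|H|$ and $|\nabla_\theta H|$ by $0.2e^{-KL+\Delta}Z_0$. Thus, for all $z\in I$,

$$
|m_i-m_0|=\frac{|\nabla_\theta H-m_0H|}{Z_0+H}\le\frac{0.4}{0.8}\,e^{-KL+\Delta}\le\delta. \tag{10}
$$

Define $\hat m_i$ to equal $m_i$ at inputs aligned with $i$, and $m_0$ elsewhere. By (10), it is a $\delta$-accurate denoiser for $\mu_i$. In part 2, $\mu_0$ and all the $\mu_i$ are symmetric, so the supplied value of $\bar y(\cdot,1)$ is always zero.

Run the algorithm on $m_0$. Its $Q\le\exp(c\Delta^3/L^2)$ query inputs and its output are together aligned with at most $(Q+1)n\le M/100$ indices. For every other index $i$, the run on $\hat m_i$ with the same random seed is identical. Averaging over the seed, we find a fixed $i$ such that

$$
\mathbb P(\text{the output on }\hat m_i\text{ is aligned with }i)\le0.01. \tag{11}
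$$

For part 1, the mean of $\nu_0^{u_i,1}$ is $u_i\int(s/L)\,\nu_0(ds)$. So the mean of $\mu_i$ is within $0.04+1/L\le0.1$ of $u_i$. A vector $x$ within $1/2$ of this mean has $x\cdot u_i\ge0.4$ and $|x|\le1.6$, and is therefore aligned with $i$. Part 1 follows from (11).

For part 2 and $t\le1-\varepsilon_2$, the variable $x_t$ is a positive multiple of $y+\lambda\epsilon$, where $0\le\lambda\le(2L)^{-1/2}$. With probability at least $0.98$, we have $y=\pm\rho u_i$ with $\rho\ge0.9$. For large $L$, with probability at least $0.99$, we also have $\lambda|\epsilon\cdot u_i|\le0.1$ and $\lambda|\Pi\epsilon|\le1$. When both events hold, $x_t$ is aligned with $i$. Comparing with (11) gives total variation distance at least $0.96$. $\square$

### Proof of Proposition 2

**Part 1.** Here $N=O(L)$, so the number of queries is $O(dL^{3/2}N^2)=O(dL^{7/2})$. Step 3 finds a measure $\mu'$, because empirical measures on rational points are weakly dense and only finitely many values are tested. Let $Z'$ and $m'$ be given by (2) for $\mu'$. At each query point, $|m-m'|\le3\delta$.

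*From the grid to the interval.* Fix $l$ and an interval $J$ with center $z_J$. Its half-length is at most $1/(80L)$. For complex $|\xi|\le1/4$ and $|z-z_J|\le1/(4L)$, moving from $(\theta,z_J)$ to $(\theta+\xi e_l,z)$ changes the exponent in (2) by at most $1/2$ in modulus. Therefore

$$
D(\xi,z)=e_l\cdot(m-m')(\theta+\xi e_l,z)
$$

is holomorphic there, with $|D|\le2e/\cos(1/2)<8$.

Rescale the query rectangle to $[-1,1]^2$. The Taylor coefficient of $D$ of bidegree $(p,q)$ is then at most $8\cdot20^{-p-q}$ in modulus. Truncate the series to degree less than $N$ in each variable. On the square, the remainder and its first derivative in $\xi$ are at most $CN20^{-N}\le C\delta$.

The truncated polynomial is thus at most $C\delta$ on the grid. The Lebesgue constant of $N$ Chebyshev nodes is at most $CN$, so the polynomial is at most $CN^2\delta$ on the square. Markov's inequality bounds its derivative by $CN^4\delta$. Setting $\xi=0$ and summing over $l$, we obtain

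$$
|m-m'|+|\nabla_\theta\cdot(m-m')|\le CdN^4\delta\qquad\text{at }(\theta,z),\ z\in I_1. \tag{12}
$$

*The denominator.* Multiply $\mu'$ by a positive constant so that $Z'(\theta,1)=Z(\theta,1)$. This does not change $m'$. Identity (3) holds because $\nabla_\theta m$ is the posterior covariance. Integrating (3) and using (12) gives

$$
|\log(Z/Z')(\theta,z)|\le CdL^{3/2}N^4\delta\qquad(z\in I_1).
$$

Let $K_1=K(k_1)$, so that $K_1\le K+C/L$. Put $S=Z(\theta,z_0)+Z'(\theta,z_0)$. Both $Z$ and $Z'$ are nonincreasing in $z$, and $\nabla_\theta Z=mZ$. If the constant in the hypothesis on $\delta$ is small enough, it follows that

$$
|Z-Z'|,\ |\nabla_\theta Z-\nabla_\theta Z'|\le e^{-K_1L-\Delta}S\qquad\text{at }(\theta,z),\ z\in I_1. \tag{13}
$$

*Continuation.* The function

$$
w\mapsto S^{-1}(Z-Z')\big(\theta,z_0+(1-z_0)w\big)
$$

is the Laplace transform of a signed measure on $[0,L]$ of norm at most $1$. The same holds with $Z-Z'$ replaced by $e\cdot\nabla_\theta(Z-Z')$, for any unit vector $e$. If $w\in I_1$, then $z_0+(1-z_0)w\in I_1$.

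By (13), Lemma 2 applies with modulus $k_1$ and $\kappa=\Delta/(K_1L)$. At $(\theta,z_0)$, both $|Z-Z'|$ and $|\nabla_\theta Z-\nabla_\theta Z'|$ are therefore at most $e^{-\kappa^{3/2}L/11}S$. By symmetry, we may assume $Z\ge S/2$ at this point. Then

$$
|m-m'|=\frac{|\nabla_\theta Z-\nabla_\theta Z'-m'(Z-Z')|}{Z}\le4e^{-\kappa^{3/2}L/11},
$$

which proves part 1.

**Part 2.** We use the standard martingale and Girsanov argument, as in [15]. For $C$ large, part 1 gives an error $\zeta$ with $2L\zeta^2\le1/50$, uniformly in $(\theta,z_0)$.

Let $\Theta_s=sy+W_s$ for $0\le s\le2L$, where $W$ is a Brownian motion independent of $y$. After the rescaling in Step 3 of Algorithm 2, $\Theta_{2L}$ has law $p_{1-\varepsilon_2}$. In its own filtration, $\Theta$ has drift $Y_s=m(\Theta_s,s/(2L))$, which is a martingale bounded by $1$.

Let $\tilde Y_j$ be the output of Algorithm 1 at $(\Theta_{jv},j/T)$. By Girsanov's theorem, the relative entropy of the law of $\Theta_{2L}$ with respect to that of $\theta_T$ is at most

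$$
\frac12\sum_j\int_{jv}^{(j+1)v}\mathbb E|Y_s-\tilde Y_j|^2\,ds
\le\frac v2\sum_j\Big(\mathbb E|Y_{(j+1)v}-Y_{jv}|^2+\zeta^2\Big)
\le\frac{v+2L\zeta^2}{2}.
$$

Both inequalities use the orthogonality of martingale increments. Since $v\le1/50$, the right side is at most $1/50$. Pinsker's inequality gives total variation distance at most $0.1$. Algorithm 1 is called $T=O(L)$ times. $\square$

### Proof of Proposition 3

Put $a^2=\Delta/(2KL)$, $L'=(1-a^2)L$ and $\Delta'=\Delta/2$. Then $KL'-\Delta'=KL-\Delta$ and $\lceil L'\rceil\le d-1$. For $C$ large, the construction applies to $(L',\Delta')$. Carry it out in a subspace orthogonal to $e=d^{-1/2}(1,\dots,1)$.

Identify a pair $(\pm a,y')$ with the point $\pm ae+\sqrt{1-a^2}\,y'$ of the unit ball. Define

$$
\tilde\mu_0\propto(\delta_a+\delta_{-a})\otimes\mu_0,\qquad
\tilde\mu_{i,\pm}\propto(\delta_a+\delta_{-a})\otimes\mu_0+100\,\delta_{\pm a}\otimes\psi^{u_i,0}.
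$$

These measures are nonnegative by (9). Since $\psi$ has total signed mass at least $0.99$, the mean of $e\cdot y$ under $\tilde\mu_{i,\pm}$ has sign $\pm$ and absolute value at least $0.9a$. Restoring the units gives the stated brightness.

In (2), the perturbation and the copy of $\mu_0$ in the same slice acquire the same factor $\exp(\pm a\,\theta\cdot e-Lza^2)$. Lemma 5 therefore gives (10) again for inputs that are not aligned with $i$. As before, let the inexact denoiser agree with that of $\tilde\mu_0$ on those inputs.

Choose $i$ and the sign uniformly and independently. With probability at least $0.99$, the algorithm runs exactly as it does on $\tilde\mu_0$. That run is independent of the sign, so the average success probability is at most $0.51$. Some fixed instance attains at most this value. $\square$
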